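# Limit laws for all bars of fixed-bandwidth Gaussian kernel density estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling noise can add short bars to the persistence barcode of a kernel density estimate. Bottleneck stability determines neither their number nor their scale. I obtain their joint limit law for the Gaussian kernel with fixed bandwidth, in every dimension and homological degree, for an arbitrary compactly supported distribution. The critical points of the smoothed density may be degenerate or non-isolated. The number of bars converges in distribution. Each bar that does not approximate a population bar has length $(\Lambda+o_P(1))n^{-\alpha}$, where $\Lambda>0$ and $\alpha$ are functions of a limiting Gaussian field. The exponent lies in a finite set of rational numbers in $[1/2,3/4]$, and every rational in this interval occurs for some planar distribution. I also couple the estimator with its Gaussian approximation so that, with high probability, every bar is matched with small relative error. For the bar counts, the total-variation error is $n^{-1/2}$ up to logarithms, uniformly over distributions in a fixed ball. Finally, for each compactly supported distribution, a resampling rule that uses no knowledge of the exponents consistently estimates the joint law of all bar lengths.

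**Keywords:** Persistent homology, kernel density estimation, degenerate critical points, o-minimality, Gaussian approximation, bootstrap

**MSC Classification:** 62G07, 62G20, 55N31, 60F05, 32B20

## Introduction

Short bars in an estimated barcode are usually read as noise. To assess that reading, one needs to know how many bars the noise creates and how long they are. If the smoothed population density is a Morse function with distinct critical values, a large sample creates none. The question is therefore one about degenerate populations. These include the uniform distribution on a large circle and distributions at which a cluster, loop or void is about to appear.

Ren (2026) solved one such case. At a radial quartic transition in the plane, the longest loop has length of order $n^{-2/3}$, and its probability of occurrence has an explicit limit. The proof rescales the estimator to a polynomial model and computes the barcode of that model. Asymmetric perturbations, uniformity in the parameters and shrinking bandwidths were left open. A model-by-model approach cannot give a general answer, because singularities have no finite classification and one critical set can produce bars on several scales.

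This paper treats all degeneracies together.

**Main results and contributions.**

Let $\widehat f_n$ be the fixed-bandwidth Gaussian kernel density estimator (KDE) of a sample from a compactly supported law $P$ on $\mathbb R^d$. Let $f$ be its mean and $Z$ the Gaussian limit of $\sqrt n(\widehat f_n-f)$. Under a suitable coupling, the complete list of finite bar lengths of $\widehat f_n$ is, with probability tending to one,

$$(\Lambda_j+o_P(1))\,n^{-\alpha_j},\quad j=1,\dots,N,\qquad \alpha_j\in\{0\}\cup\big(\mathbb Q\cap[\tfrac12,\tfrac34]\big).$$

Here $N$, $\alpha_j$ and $\Lambda_j>0$ are functions of $Z$, and the bars with exponent zero are the population bars. Thus no degeneracy produces bars of smaller order than $n^{-3/4}$.

There are three contributions.

1. Theorem 2.1 proves this limit law and shows that each $P$ has finitely many possible exponents. It also covers analytic families of drifting laws that satisfy an exterior condition, including both of Ren's families. Theorem 2.2 shows that every rational exponent in $[1/2,3/4]$ occurs in the plane.
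2. Theorem 2.3 is a finite-sample Gaussian approximation of all bar lengths in relative error. It is uniform over distributions in a fixed ball. Under a lower bound on the mass of small balls, it also allows bandwidths $n^{-c}$ for small $c>0$.
3. Corollary 8.1 gives a bootstrap for the joint law of all lengths that is consistent for each compactly supported $P$.

The proofs rest on two observations. First, after taking logarithms and adding a random translation, which does not change the barcode, the limiting noise contains an independent nondegenerate *linear* term. Second, a generic linear tilt of size $\varepsilon$ makes an analytic function stable in a multiplicative sense: a perturbation that is $o(\varepsilon)$ in $C^2$ changes every bar length by a factor $1+o(1)$, even when the bar is much shorter than the perturbation.

**Related work.**

The stability theorem of Cohen-Steiner et al. (2007) bounds spurious lengths by $O_P(n^{-1/2})$ and underlies the confidence sets of Fasy et al. (2014). Chazal et al. (2018) obtain a limit law for the bottleneck distance under Morse assumptions. Ren (2026) is the closest work. I take from it the problem, the radial reduction to a ball, and the view of the noise as a random tilt. The closed-form distribution found there is additional information that the general theorem does not supply. For mode counts with shrinking bandwidth, see Mammen et al. (1992), Konakov and Mammen (1997) and Geshkovski et al. (2024). I know of no earlier limit law for the whole barcode at an arbitrary degeneracy.

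Rational exponents attached to generic linear perturbations are classical in singularity theory, as the polar invariants of Teissier (1977). Maxim et al. (2020) locate the limits of the perturbed critical points for non-isolated complex singularities. Bodin et al. (2023) describe real univariate morsifications through Puiseux series. These results concern a prescribed deformation. An empirical process is an infinite-dimensional perturbation that changes with $n$, which is why multiplicative stability is needed.

Section 7 follows Yomdin's strategy of polynomial approximation and Bézout bounds (Yomdin and Comte 2004). That strategy underlies quantitative Morse theorems (Loi and Phien 2013), and a related one bounds barcodes of analytic maps (Buhovsky et al. 2023). Resampling with an unknown convergence rate goes back to Bertail et al. (1999).

Sections 1–2 state the model and results. Sections 3–5 prove the limit law, Section 6 realizes the exponents, and Section 7 proves the finite-sample bounds. Section 8 treats resampling. Appendix A contains the empirical-process estimates.

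## 1 Model and conventions

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$ and $B_r$ the closed ball of radius $r$ about the origin. For independent and identically distributed (iid) observations $X_{n1},\dots,X_{nn}$, put

$$\widehat f_n(x)=\frac1n\sum_{i=1}^n\phi(x-X_{ni}).$$

Bandwidth $h$ reduces to this case on dividing the observations by $h$, which multiplies all lengths by one constant. Write $K=B_T$ and $K'=B_{T+1}$, and let $\nu$ be the outer unit normal of $K$. The $C^j$ norm is the largest supremum of the operator norms of the derivatives of order at most $j$.

In the **fixed model**, the observations have a compactly supported law $P$, and $T$ is chosen so that the support lies in the interior of $K$. Put $f=\phi*P$.

In the **drifting model**, row $n$ has law $P_t$ with $t=n^{-\kappa}$, where $\kappa>0$ is rational. Put $f_t=\phi*P_t$, $P=P_0$ and $f=f_0$, and assume:

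- **(D1)** $P_t\to P$ weakly as $t\downarrow0$, and $P$ has a finite second moment.
- **(D2)** For small $t\ge0$, the map $(t,x)\mapsto f_t(x)$ agrees with a real-analytic function on a neighborhood of $\{0\}\times K'$.
- **(D3)** $\nu\cdot\nabla f<0$ on $\partial K$, and $\Pr\{x\cdot\nabla\widehat f_n(x)<0\text{ for all }|x|\ge T\}\to1$.

The fixed model is a special case. So are both families of Ren (2026), with $\kappa=1/3$; Section 4 and Appendix C.3 of that paper verify (D3).

Let $Z$ be the centered Gaussian field with the covariance of $\phi(\cdot-X)$, where $X\sim P$. By Lemma A.1 its paths are real analytic, and

$$Z_n:=\sqrt n\,(\widehat f_n-\mathbb E\widehat f_n)\Rightarrow Z\quad\text{in }C^2(K').$$

Fix a coefficient field. If $F$ is real analytic near $K$, the filtration $\{F\ge c\}\cap K$ has a finite barcode; the triangulation argument in Ren (2026, Proposition B.6) applies in every dimension. A bar born at height $b$ and dying at height $c<b$ has length $b-c$. Let $N_k(F)$ be the number of finite bars of degree $k$, let $L_{k,1}(F)\ge L_{k,2}(F)\ge\cdots$ be their lengths, and let $L(F)$ be the whole array. Write $L_n$ for the array of $\widehat f_n$ on all of $\mathbb R^d$.

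For two arrays with the same number of entries in each degree, set

$$d_\times(L,L')=\max_{k,j}\big|\log(L_{k,j}/L'_{k,j})\big|,$$

with an empty maximum equal to zero. Otherwise set $d_\times=\infty$. This distance does not allow short bars to be discarded.

I use the stability theorem in the following form (Cohen-Steiner et al. 2007). If two tame functions differ by at most $\omega$, their bars have a degree-preserving partial matching in which matched endpoints differ by at most $\omega$ and unmatched bars have length at most $2\omega$. In particular, each $L_{k,j}$, extended by zero, is continuous in the supremum norm and hence measurable.

## 2 Main theorems

**The two extreme scales.**

Two examples motivate the range of exponents. Put $\varepsilon=n^{-1/2}$. Along a ridge on which $f$ is constant, noise creates peaks of height $\varepsilon$. At a fold, the function $x^3/3-\varepsilon gx$ with $g>0$ has a bar of length $\frac43(\varepsilon g)^{3/2}$. These are the scales $n^{-1/2}$ and $n^{-3/4}$.

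**Theorem 2.1 (Limit law for all bars).** *In the drifting model there are a finite deterministic set $E\subset\mathbb Q\cap[0,3/4]$ and measurable functions of $Z$,*

$$N_k\in\{0,1,2,\dots\},\qquad \alpha_{k,j}\in E,\qquad \Lambda_{k,j}\in(0,\infty)\qquad(0\le k<d,\ 1\le j\le N_k),$$

*with the following properties. Write $L^*(\varepsilon)=(\Lambda_{k,j}\,\varepsilon^{2\alpha_{k,j}})_{k,j}$ and $t(\varepsilon)=\varepsilon^{2\kappa}$.*

*(a) Almost surely, for all positive $\varepsilon_n\to0$ and all real-analytic $z_n\to Z$ in $C^2(K')$,*

$$d_\times\big(L(f_{t(\varepsilon_n)}+\varepsilon_nz_n),\,L^*(\varepsilon_n)\big)\longrightarrow0.$$

*(b) The samples and $Z$ can be coupled so that $d_\times(L_n,L^*(n^{-1/2}))\to0$ in probability.*

*(c) In the fixed model, the entries with exponent zero are exactly the finite bar lengths of $f$. All other exponents lie in $[1/2,3/4]$.*

By (b), the vector of bar counts converges in distribution to $(N_k)_k$, so the probability that degree $k$ has a finite bar converges. Jointly with the counts, each $n^\alpha L_{n,k,j}$ converges in distribution in $[0,\infty]$, for any $\alpha$. Taking $z_n=Z$ in (a) identifies the limit: it consists of the leading terms of the bar lengths along the single curve $f_{t(\varepsilon)}+\varepsilon Z$.

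**Theorem 2.2 (Every rational exponent occurs).** *For each rational $\alpha\in(1/2,3/4]$ and each $k\in\{0,1\}$, there is a finitely supported $P$ on $\mathbb R^2$ such that, in the fixed model, $\Pr(\alpha_{k,j}=\alpha\text{ for some }j)>0$. The same holds for $\alpha=1/2$ and $k=0$ when $P$ is uniform on a circle of radius greater than $\sqrt2$.*

The exponents depend discontinuously on $P$. The approximation by $f+n^{-1/2}Z$ is nevertheless uniform.

**Theorem 2.3 (Uniform approximation of all bars).** *There is a constant $A$, depending only on $d$, with the following property. Let $P$ be supported in $B_R$ with $R\ge1$, and take $K=B_{2R}$ and $n\ge3$. Put*

$$M=\sup\Big\{\frac{\phi(x-y)}{f(x)}:x\in[-4R,4R]^d,\ y\in\operatorname{supp}P\Big\},\qquad\Theta=2RM\log n.$$

*An iid sample from $P$ can be coupled with $Z$ so that*

$$\Pr\big\{d_\times\big(L_n,L(f+n^{-1/2}Z)\big)>\eta\big\}\le\frac{\Theta^A}{\eta\sqrt n}\qquad(0<\eta\le1).\tag{2.1}$$

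*Moreover, for every $\ell>0$,*

$$\Pr\{\log\widehat f_n\text{ has a bar of length at most }\ell\}\le\Theta^A\big(\ell^{2/3}\sqrt n+n^{-1/2}\big).\tag{2.2}$$

**Remark (Fixed bandwidth).** Comparing $\phi(x-y)$ at two points of $B_R$ gives $M\le e^{9\sqrt dR^2}$. The count vectors of $\widehat f_n$ and $f+n^{-1/2}Z$ are therefore within $C_{d,R}(\log n)^An^{-1/2}$ in total variation, for every $P$ supported in $B_R$. Section 7 shows that the power $n^{-1/2}$ cannot be improved, already for $d=1$ and $R>1$.

**Remark (Shrinking bandwidth).** Suppose $P$ is supported in $B_1$ and gives mass at least $ar^b$ to every ball of radius $r\le1$ centered in its support. Rescaling a bandwidth $h\le1$ to one gives $R=1/h$. In the range defining $M$, moving $y$ by $1/R$ changes $\phi(x-y)$ by a bounded factor, so $M\le C_da^{-1}h^{-2b}$. For fixed $\eta$, the bound (2.1) thus tends to zero whenever $h\ge n^{-c}$ with $c<1/\{2A(1+2b)\}$.

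## 3 The statistic and its reduction to a linear tilt

If $x\cdot\nabla F(x)<0$ for $|x|\ge T$, moving points radially into $K$ never decreases $F$. The barcodes on $K$ and $\mathbb R^d$ then agree (Ren 2026, Lemma B.2). This condition holds for a Gaussian mixture whose centers lie in the interior of $K$. Hence $L_n$ is defined for every sample. It equals $L(\widehat f_n)$ always in the fixed model, and with probability tending to one in the drifting model.

Call a smooth function $F$ *excellent* if $\nu\cdot\nabla F<0$ on $\partial K$ and its critical points in $K$ are nondegenerate with distinct values. The next lemma is standard; compare Leygonie et al. (2019).

**Lemma 3.1.** *(a) The bars of an excellent function pair its critical points, apart from the global maximum. The pairing and the degrees are constant along any $C^2$-continuous path of excellent functions.*

*(b) Suppose $\nu(x)\cdot\nabla F(x+a)<0$ for all $x\in\partial K$ and $|a|\le r$. If $F(\cdot+a)$ is excellent for one such $a$, then it is excellent for all of them, with the same barcode.*

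*Proof.* The ascending gradient flow preserves $K$, so the proofs of Milnor (1963, Theorems 3.1–3.2) apply. The superlevel sets change only at critical values, each time by one cell. Thus each critical value is an endpoint of exactly one bar. Since $K$ is contractible, only the bar born at the global maximum is infinite.

Along a path, the critical points move continuously by the implicit function theorem and compactness. Let $\gamma$ be the smallest gap between critical values at a given time. At nearby times, the critical values and the function have moved by less than $\gamma/4$. The stability theorem then matches each bar to a bar with the corresponding endpoints. This proves (a).

In (b), no critical point of $F$ lies on any sphere $\partial K+a$. The set of critical points in $K+a$ is therefore independent of $a$, and (a) applies to a path of translates. □

Part (b) permits an auxiliary random translation. Let $\mu$ and $\Sigma$ be the mean and covariance of $P$. Enlarge $Z$ to a centered Gaussian pair $(Z,\zeta)$ with the covariance of $(\phi(\cdot-X),X)$. Let $\xi\sim N(0,I)$ be independent of this pair, and put

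$$Y=Z/f+\xi\cdot\nabla\log f.\tag{3.1}$$

This is the coefficient of $\varepsilon$ in $\log(f+\varepsilon Z)(x+\varepsilon\xi)$.

**Lemma 3.2 (An independent linear tilt).** *One has $Y(x)=W(x)+G\cdot(x-\mu)$, where $W$ is a real-analytic Gaussian field and $G\sim N(0,(I+\Sigma)^{-1})$ is independent of $W$.*

*Proof.* Since $\nabla f(x)=\mathbb E[(X-x)\phi(x-X)]$,

$$\operatorname{Cov}(Z(x),\zeta)=\nabla f(x)+(x-\mu)f(x).$$

Hence $\operatorname{Cov}(Y(x),\zeta-\xi)=x-\mu$, while $\operatorname{Cov}(\zeta-\xi)=I+\Sigma$. Put $G=(I+\Sigma)^{-1}(\zeta-\xi)$. The field $W=Y-G\cdot(x-\mu)$ is jointly Gaussian with $G$ and uncorrelated with it. □

The tilt $G$ is nondegenerate even when $\Sigma$ is singular.

## 4 Multiplicative stability

For $u$ smooth near $K$, write $u_g(x)=u(x)+g\cdot x$. Given $\delta>0$, call the tilt $g$ **$\delta$-bad** for $u$ if either

1. $u_g$ has a critical point $x\in K$ at which the smallest singular value of $\nabla^2u(x)$ is at most $\delta$; or
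2. $u_g$ has distinct critical points $x,y\in K$ with $|u_g(x)-u_g(y)|\le\delta|x-y|$.

Call $u$ **$\delta$-regular** if $\nu\cdot\nabla u<-\delta$ on $\partial K$ and no $g\in B_\delta$ is $\delta$-bad. A regular function is excellent, and adding a constant preserves regularity.

**Theorem 4.1.** *Let $u$ be $\delta$-regular.*

*(a) Let $0<\eta\le1$, and let $V$ be smooth with $\|V\|_{C^2(K)}\le\eta\delta/11$. Then $u+V$ is excellent, and its critical points correspond bijectively to those of $u$, with the same pairing and degrees. Each critical point moves by at most $\|\nabla V\|_\infty/\delta$ and each critical value by at most $\|V\|_\infty$. Each difference of two critical values is multiplied by a factor in $[e^{-\eta},e^\eta]$. Consequently*

$$d_\times\big(L(e^{u+V}),L(e^u)\big)\le\eta+\|V\|_\infty.\tag{4.1}$$

*(b) If $\|\nabla^3u\|\le C_3$ on $K$, with $C_3>0$, then every bar of $u$ is longer than $(8/C_3)^{1/2}\delta^{3/2}$.*

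*Proof.* For $g\in B_\delta$, the critical points of $u_g$ are interior and nondegenerate. The projection

$$\{(g,x)\in B_\delta\times K:\nabla u(x)+g=0\}\longrightarrow B_\delta\tag{4.2}$$

is thus a proper local homeomorphism, and hence a finite covering. It is trivial because $B_\delta$ is simply connected. Denote its sheets by $x_1(g),\dots,x_N(g)$. Their derivatives are $-(\nabla^2u)^{-1}$, so each sheet is $\delta^{-1}$-Lipschitz.

For $i\ne j$ put $c_{ij}(g)=u_g(x_i(g))-u_g(x_j(g))$. Then $\nabla c_{ij}=x_i-x_j$, and regularity gives $|\nabla c_{ij}|<|c_{ij}|/\delta$. Therefore $|c_{ij}(g)|\le e|c_{ij}(0)|$ on $B_\delta$, and

$$\sup_{B_\delta}|x_i-x_j|\le e|c_{ij}(0)|/\delta.\tag{4.3}$$

(a) Fix $s\in[0,1]$. A point $x$ is critical for $u+sV$ exactly when $x=x_i(s\nabla V(x))$ for some $i$. For each $i$, the right side is a $\frac12$-contraction of $K$, so it has a unique fixed point $y_i(s)$. Different sheets give different fixed points, and $|y_i(s)-x_i(0)|\le\|\nabla V\|_\infty/\delta$. These critical points are nondegenerate because $\|s\nabla^2V\|<\delta$. They therefore depend smoothly on $s$.

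Write $g_i=s\nabla V(y_i)$. Then

$$|y_i-y_j|\le|x_i(g_i)-x_j(g_i)|+|x_j(g_i)-x_j(g_j)|\le\frac{e|c_{ij}(0)|}{\delta}+\frac12|y_i-y_j|.$$

The derivative in $s$ of the critical value $(u+sV)(y_i(s))$ is $V(y_i(s))$. The difference of the $i$th and $j$th critical values thus changes by at most

$$\|\nabla V\|_\infty\sup_s|y_i(s)-y_j(s)|\le\frac{2e\eta}{11}|c_{ij}(0)|\le\frac\eta2|c_{ij}(0)|.$$

This gives the stated factor and shows that every $u+sV$ is excellent. Lemma 3.1(a) preserves the pairing. A bar of $u$ with endpoints $b>c$ corresponds to a bar of $e^u$ of length $(b-c)\int_0^1e^{c+s(b-c)}ds$, which proves (4.1).

(b) Let $\gamma:[0,1]\to K$ be the segment from $x_i(0)$ to $x_j(0)$, and let $r$ be its length. The path $w=-\nabla u\circ\gamma$ vanishes at both ends and satisfies $|w''|\le C_3r^2$. Hence $|w|\le C_3r^2/8$. If this bound were at most $\delta$, then $(w,\gamma)$ would be a path in the covering (4.2) joining two different sheets, which is impossible. So $r>(8\delta/C_3)^{1/2}$. Finally, $|c_{ij}(0)|>\delta r$. □

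Part (b), with $\delta\asymp n^{-1/2}$, is the source of the exponent $3/4$.

## 5 Proof of Theorem 2.1

"Definable" refers to the structure $\mathbb R_{\rm an}$ generated by semialgebraic sets and restrictions of analytic functions to compact boxes. Definability is preserved by first-order operations, including differentiation. I use the following facts (van den Dries and Miller 1996, §§4–5; Miller 1994).

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^d$ has Lebesgue-null boundary and definable connected components. The finite fibers of a definable family have bounded cardinality.
- **(O2)** For a definable function $w(\varepsilon,q)$ there is a finite set of rationals with the following property. For each $q$, either $w(\varepsilon,q)=0$ for all small $\varepsilon>0$, or $w(\varepsilon,q)\sim c\varepsilon^\beta$ as $\varepsilon\downarrow0$, with $c\ne0$ and $\beta$ in that set.

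By (O1), whenever countably many definable sets cover almost all of an open set, so do their interiors.

**Lemma 5.1.** *Let $w$ be a definable $C^1$ function on $(0,\varepsilon_0)\times U$, where $U\subset\mathbb R^d$ is an open ball. For almost every $g_0\in U$ there is $c>0$ such that $|\nabla_gw(\varepsilon,g)|\le|w(\varepsilon,g)|/c$ whenever $\varepsilon<c$ and $|g-g_0|<c$.*

*Proof.* Set $\varepsilon^\infty=0$. By (O2), the definable sets

$$\{g:\varepsilon^\beta/m\le|w(\varepsilon,g)|\le m\varepsilon^\beta\text{ for all }\varepsilon<1/m\},\qquad\beta\in\mathbb Q\cup\{\infty\},\quad m\in\mathbb N,\quad m>1/\varepsilon_0,$$

cover $U$. Almost every $g_0$ is interior to one of them, so $|w|\asymp\varepsilon^\beta$ uniformly near $g_0$. In the same way, $|\partial_{g_l}w|\asymp\varepsilon^{\beta_l}$ uniformly near almost every $g_0$. The mean value theorem, on a fixed short segment in direction $l$, gives $|\partial_{g_l}w|\le C\varepsilon^\beta$ at some point of that segment. Hence $\beta_l\ge\beta$. □

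Put $u^\varepsilon=\log f_{t(\varepsilon)}$. By (D2) and the rationality of $\kappa$, this family is definable on $K$ for small $\varepsilon$. It converges to $\log f$ in $C^4(K')$.

**Proposition 5.2.** *Let $W$ be any function that is real analytic near $K$. For almost every $g_0\in\mathbb R^d$ there is $c>0$ such that $u^\varepsilon+\varepsilon(W+g_0\cdot x)$ is $c\varepsilon$-regular for all $\varepsilon<c$.*

*Proof.* Write $F_{\varepsilon,g}=u^\varepsilon+\varepsilon(W+g\cdot x)$. By (D3), $\nu\cdot\nabla F_{\varepsilon,g}$ is bounded above by a negative constant for bounded $g$ and small $\varepsilon$.

For each $\varepsilon$, Sard's theorem shows that $F_{\varepsilon,g}$ has only nondegenerate critical points for almost every $g$. By Fubini's theorem, for almost every $g$ the exceptional values of $\varepsilon$ form a null set. This set is definable, hence finite. The definable sets

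$$\{g:F_{\varepsilon,g}\text{ has only interior nondegenerate critical points in }K\text{ for all }\varepsilon<1/m\}$$

thus cover almost all of $\mathbb R^d$, and so do their interiors. It suffices to treat an open ball $U$ contained in one of them.

Over $(0,1/m)\times U$, the critical points form a trivial finite covering, as in (4.2). Its sheets $x_i(\varepsilon,g)$ are smooth, and they are definable by (O1). Let $c_{ij}$ be the differences of the critical values. Then

$$D_gx_i=-\varepsilon\,\big(\nabla^2F_{\varepsilon,g}(x_i)\big)^{-1},\qquad\nabla_gc_{ij}=\varepsilon(x_i-x_j).$$

Apply Lemma 5.1 to the bounded coordinates of each $x_i$ and to each $c_{ij}$. Near almost every $g_0$, and for small $\varepsilon$, this gives

$$\big\|\big(\nabla^2F_{\varepsilon,g}(x_i)\big)^{-1}\big\|\le C/\varepsilon,\qquad\varepsilon|x_i-x_j|\le C|c_{ij}|.$$

Tilting $F_{\varepsilon,g_0}$ by at most $c\varepsilon$ moves $g$ by at most $c$. Regularity follows for small $c$. □

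**The limiting barcode.** By Lemma 3.2, Proposition 5.2 and Fubini's theorem, almost surely there is $c>0$ such that

$$v^\varepsilon:=u^\varepsilon+\varepsilon Y\quad\text{is }c\varepsilon\text{-regular for all }\varepsilon<c.\tag{5.1}$$

Fubini's theorem applies because, with $c$ rational, this event is a countable union of complements of projections of Borel sets, and so is universally measurable. Fix an outcome in it.

By Lemma 3.1(a), the pairing of $v^\varepsilon$ is constant on $(0,c)$. This defines the counts $N_k$. The critical points are definable functions of $\varepsilon$, and therefore so are the positive lengths $L_{k,j}(e^{v^\varepsilon})$. By (O2),

$$L_{k,j}(e^{v^\varepsilon})\sim\Lambda_{k,j}\,\varepsilon^{2\alpha_{k,j}},\qquad\Lambda_{k,j}>0,\quad\alpha_{k,j}\in\mathbb Q.\tag{5.2}$$

The functions $v^\varepsilon$ are bounded in $C^3(K)$. Hence $\alpha_{k,j}\ge0$, and Theorem 4.1(b) gives $\alpha_{k,j}\le3/4$.

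**Transfer to the estimator.** Let $F_n=f_{t(\varepsilon_n)}+\varepsilon_nz_n$ be as in (a). It is positive on $K'$ for large $n$. Taylor expansion and (3.1) give

$$\big\|\log F_n(\cdot+\varepsilon_n\xi)-v^{\varepsilon_n}\big\|_{C^2(K)}=o(\varepsilon_n).$$

By (5.1), Theorem 4.1(a) applies with $\delta=c\varepsilon_n$ and some $\eta_n\to0$. Lemma 3.1(b) removes the translation, because $F_n\to f$ in $C^1(K')$ and $\nu\cdot\nabla f<0$. Together with (5.2), this proves the convergence in (a).

The choice $z_n=Z$ expresses $N_k$, $\alpha_{k,j}$ and $\Lambda_{k,j}$ as limits of measurable functions of $Z$ alone. For (b), use Skorokhod's representation to arrange $Z_n\to Z$ almost surely, and draw each row from its conditional law given $Z_n$. Then apply (a) and the radial reduction of Section 3.

In the fixed model, $\|e^{v^\varepsilon}-f\|_\infty=O(\varepsilon)$. The stability theorem matches each bar of $f$ to a bar whose length differs by $O(\varepsilon)$, and all remaining bars have length $O(\varepsilon)$. This proves (c).

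**Finitely many exponents.** It remains to find a deterministic set $E$. Let $q$ range over polynomials of degree at most five. The critical values of $u^\varepsilon+\varepsilon q$ in $K$ form a definable family of null sets, by Sard's theorem. By (O1), these sets are finite and of bounded size. Their positive differences are therefore enumerated by finitely many definable functions of $(\varepsilon,q)$. By (O2), the orders of these functions in $\varepsilon$ lie in one finite set $E'$.

Now consider a bar of $v^\varepsilon$ with exponent $\alpha$. Its two critical points are bounded and definable, so they converge to points $a$ and $a'$, possibly equal. Hermite interpolation gives a polynomial $q$ of degree at most five with the same 2-jets as $Y$ at $a$ and $a'$. Let $\chi_\rho$ be a cutoff equal to one within distance $\rho$ of $\{a,a'\}$ and zero beyond distance $2\rho$, with $j$th derivatives $O(\rho^{-j})$. Then $V=\chi_\rho(q-Y)$ satisfies

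$$\|V\|_{C^2}=O(\rho),\qquad\|\nabla V\|_\infty=O(\rho^2).$$

Fix $\rho$ so small that $\|V\|_{C^2}\le c/11$ and $\|\nabla V\|_\infty/c<\rho/2$. Apply Theorem 4.1(a) to $v^\varepsilon$ and $\varepsilon V$, with $\eta=1$. For small $\varepsilon$, the two perturbed critical points lie in the open region where $v^\varepsilon+\varepsilon V=u^\varepsilon+\varepsilon q$. Their values still differ by an amount of exact order $\varepsilon^{2\alpha}$. Hence $2\alpha\in E'$. This proves Theorem 2.1. □

## 6 Designs with a prescribed exponent

This section proves Theorem 2.2. By Theorem 2.1(a), it suffices to show that, with positive probability, $F_\varepsilon=f+\varepsilon Z$ has a degree-$k$ bar of exact order $\varepsilon^{2\alpha}$.

**The design.** Put $\gamma=2\alpha-1\in(0,1/2]$. Choose integers $m\ge3$ and $0\le a<m$ with $a/m=1-2\gamma$ and $m\gamma>1$. Take $\sigma=-1$ if $k=0$ and $\sigma=1$ if $k=1$, and set

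$$Q(x_1,x_2)=\frac{\sigma x_1^{m+1}}{m+1}+\frac{x_1^ax_2^3}{3}.$$

Let $\{y_i\}$ be the tensor Gauss–Hermite grid with $2m+1$ nodes on each axis. Consider the linear map that sends weights $(w_i)$ to the $2m$-jet at zero of $e^{-|x|^2/2}\sum_iw_ie^{x\cdot y_i}$. It is onto, because no nonzero polynomial of degree at most $2m$ vanishes on the grid. The quadrature weights are positive and reproduce the Gaussian moments through degree $2m$, so their jet is the constant $1$. Some nearby positive weights therefore have jet $1+\theta'Q$ with $\theta'>0$. Give $y_i$ probability proportional to $w_ie^{|y_i|^2/2}$. Then

$$f(x)=f(0)+\theta Q(x)+O(|x|^{2m+1}),\qquad\theta>0.$$

The vector $g=\nabla Z(0)$ has the covariance of $X\phi(X)$. This covariance is nondegenerate, since for $v\ne0$ the function $(v\cdot y)\phi(y)$ is odd and not identically zero on the symmetric grid. So the event $\{\sigma g_1<0,\ g_2<0\}$ has positive probability. Work on this event.

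**The bar.** Put $r=(|g_1|/\theta)^{1/m}$. Locally in $C^1$,

$$\varepsilon^{-1}\partial_1F_\varepsilon(\varepsilon^{1/m}s,0)\longrightarrow\sigma\theta s^m+g_1.$$

Thus $F_\varepsilon(\cdot,0)$ has a critical point $r_\varepsilon\sim r\varepsilon^{1/m}$. At points $r_\varepsilon(1+o(1))$, its second derivative is asymptotic to $\sigma\theta mr^{m-1}\varepsilon^{1-1/m}$. Put $\omega=(\gamma+1/m)/2>1/m$. Since $1-1/m+2\omega=a/m+3\gamma=1+\gamma$,

$$\frac{F_\varepsilon(r_\varepsilon+\varepsilon^\omega s_1,\varepsilon^\gamma s_2)-F_\varepsilon(r_\varepsilon,0)}{\varepsilon^{1+\gamma}}\longrightarrow\psi(s)=\frac{\sigma\theta mr^{m-1}}2s_1^2+\frac{\theta r^a}{3}s_2^3-|g_2|s_2$$

locally uniformly. The Taylor remainder of $f$ is $o(\varepsilon^2)$ in this region and does not contribute. On the axis $s_1=0$, the cubic has a local maximum $\Lambda/2$ and a local minimum $-\Lambda/2$, where

$$\Lambda=\tfrac43\,\theta^{-\gamma}|g_1|^{\gamma-1/2}|g_2|^{3/2}.$$

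Suppose $\sigma=-1$. At each level strictly between $-\Lambda/2$ and $\Lambda/2$, the superlevel component of $\psi$ containing its local maximum is compact and has maximum $\Lambda/2$. The axis joins that maximum to higher points without descending below $-\Lambda/2$. Locally uniform convergence preserves these statements up to $o(1)$. The elder rule gives a degree-zero bar of $F_\varepsilon$ of length $(\Lambda+o(1))\varepsilon^{1+\gamma}$.

If $\sigma=1$, apply the same argument to $-\psi(s_1,-s_2)$. It gives a bounded component of the strict sublevel sets of $F_\varepsilon$ with that lifetime. By the naturality of planar Alexander duality (see Ren 2026, Appendix B.1), this is a degree-one bar of the superlevel filtration.

**The exponent one half.** If $P$ is uniform on a centered circle of radius $r>\sqrt2$, then $f(x)\propto e^{-|x|^2/2}I_0(r|x|)$, where $I_j$ denotes a modified Bessel function. The origin is a strict local minimum, so $f$ attains its maximum $f_*$ on a circle $S$ of radius $r_0>0$. By analyticity, $f<f_*$ at nearby points off $S$.

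On $S$, the field $Z$ is stationary in the angle $\vartheta$. Its $\cos2\vartheta$ coefficient is independent of the rest of the field and has variance proportional to $I_2(rr_0)^2>0$. Hence $|Z-\cos2\vartheta|<1/2$ on $S$ with positive probability.

On that event, for small $\varepsilon$, the points $\vartheta=0,\pi$ of $S$ have height at least $f_*+\varepsilon/2$. They lie in different components of $\{F_\varepsilon\ge f_*\}$, because $F_\varepsilon<f_*$ on the boundary of a thin annulus around $S$ and on its radial cuts at $\vartheta=\pm\pi/2$. The circle $S$ joins them at level $f_*-2\varepsilon$. Since $F_\varepsilon\le f_*+O(\varepsilon)$ on $K$, there is a degree-zero bar of exact order $\varepsilon$. □

## 7 Finite-sample behavior

For Theorem 2.3, the qualitative Proposition 5.2 is replaced by a bound for polynomials.

**Proposition 7.1.** *Let $D\ge2$ and $T\le D$. Let $p$ be a polynomial of degree at most $D$ with $\|\nabla^3p\|\le D$ on $K$. Let $g$ be a random vector with a density, each of whose coordinates has conditional density at most $\tau$ given the others. For $0<\delta\le1/2$,*

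$$\Pr\{\text{some tilt in }g+B_\delta\text{ is }\delta\text{-bad for }p\}\le D^{C}\tau\delta\log(1/\delta),$$

*where $C$ depends only on $d$.*

*Proof.* Almost surely all critical points of $p_g$ in $K$ are interior and nondegenerate, by Sard's theorem and because $\nabla p(\partial K)$ is null. I use Bézout's inequality: a square polynomial system has no more nondegenerate solutions than the product of its degrees.

*Small Hessians.* Fix all coordinates of $g$ except $g_l=t$. The interior nondegenerate critical points are locally graphs $x(t)$, with $x'(t)=-(\nabla^2p)^{-1}e_l$. A point at which $x_a(t)=z$ and $x_a'(t)\ne0$ is a nondegenerate solution $(t,x)$ of

$$\nabla p(x)+g=0,\qquad x_a=z.$$

There are at most $D^d$ such points for each $z\in[-D,D]$. The area formula gives $\int\sum_x|x_a'(t)|\,dt\le2D^{d+1}$, where the sum runs over the critical points. Summing over $a$ and $l$,

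$$\mathbb E\sum_x\|(\nabla^2p(x))^{-1}\|\le2d^2D^{d+1}\tau.$$

By Markov's inequality, the first condition for badness holds at $g$ with probability at most $2d^2D^{d+1}\tau\delta$.

*Close critical values.* For distinct critical points put $c=p_g(x)-p_g(y)$, so that $c'(t)=x_l-y_l$. The same argument, with $2d+1$ equations in $(t,x,y)$, shows that $c$ takes each value with nonzero derivative at most $D^{2d+1}$ times. Hence

$$\mathbb E\sum_{x\ne y}\mathbf 1_{\{|c|\le D\}}\frac{|x-y|}{|c|+\delta^2}\le d\tau D^{2d+1}\int_{-D}^D\frac{dz}{|z|+\delta^2}=2d\tau D^{2d+1}\log(1+D/\delta^2).\tag{7.1}$$

Suppose the second condition holds for a pair $x,y$ and the first condition fails. Since $\nabla p(x)=\nabla p(y)$, Taylor's formula gives

$$\delta|x-y|<|\nabla^2p(x)(y-x)|\le D|x-y|^2/2.$$

Thus $\delta<D|x-y|$, and $|c|+\delta^2\le2D\delta|x-y|$. Also $|c|\le\delta|x-y|\le D$. The sum in (7.1) is then at least $1/(2D\delta)$. Markov's inequality now gives the asserted bound for the probability that $g$ itself is bad.

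*Nearby tilts.* Let $S_0$ be the set of bad tilts, and put $S_l=S_{l-1}+[-\delta,\delta]e_l$ for $1\le l\le d$. Each $S_l$ is defined by a first-order formula in polynomials of degree at most $2D$. The numbers of variables and polynomials in this formula depend only on $d$. Effective quantifier elimination gives an equivalent quantifier-free formula with at most $D^{C'}$ polynomials of degree at most $D^{C'}$, where $C'=C'(d)$ (Basu et al. 2006, Theorem 14.16). Every line therefore meets $S_l$ in at most $D^{C''}$ intervals or points. Conditioning on the other coordinates,

$$\Pr(g\in S_l)\le\Pr(g\in S_{l-1})+2\delta\tau D^{C''}.$$

Since $S_d\supset S_0+B_\delta$, the result follows. □

**Proof of Theorem 2.3.** Put $\varepsilon=n^{-1/2}$. Both bounds are trivial, for large enough $A$, unless $\sqrt n\ge\Theta^{A_0}$ with $A_0$ as in Proposition A.2. Use the coupling of that proposition, its bound $D=\Theta^{A_1}$, and its polynomial

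$$p=p^W+\varepsilon G\cdot(x-\mu).$$

Here $p^W$ depends only on $W$. The precision matrix of $G$ is $I+\Sigma$, so each coordinate has conditional variance at least $(1+R^2)^{-1}$. Conditionally on $W$, Proposition 7.1 applies to $p^W$ and $g=\varepsilon G$, with $\tau=R/\varepsilon$, whenever $\|\nabla^3p^W\|\le D$ on $K$. Consequently, for $\varepsilon^2\le\delta\le1/2$, outside an event of probability

$$\Theta^{A_2}\delta/\varepsilon,\qquad A_2=A_2(d),\tag{7.2}$$

the conclusions of Proposition A.2 hold and $p$ is $\delta$-regular.

For (2.1), take $\delta=44D\varepsilon^2/\eta$. Let $F$ be either $\widehat f_n$ or $f+\varepsilon Z$. The function $V=\log F(\cdot+\varepsilon\xi)-p$ has $C^2$ norm at most $D\varepsilon^2=(\eta/4)\delta/11$. Theorem 4.1(a) and Lemma 3.1(b) give

$$d_\times(L(F),L(e^p))\le\eta/4+D\varepsilon^2\le\eta/2.$$

The triangle inequality and (7.2) prove (2.1).

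For (2.2), take $\delta=\max\{11D\varepsilon^2,D\ell^{2/3}\}$. By both parts of Theorem 4.1, every bar of $\log\widehat f_n$ is longer than $e^{-1}(8/D)^{1/2}\delta^{3/2}\ge\ell$. Again (7.2) gives the bound. If either choice of $\delta$ exceeds $1/2$, the corresponding bound is trivial for large enough $A$. □

**Sharpness of the rate.** Let $d=1$, $R>1$ and $P=(1-w)\delta_{-a}+w\delta_a$ with $1<a<R$. The critical points of the Gaussian mixture with weight $w'\in(0,1)$ at $a$ solve $x=a\tanh(ax+\theta)$, where $\theta=\frac12\log\{w'/(1-w')\}$. That mixture has a finite bar exactly when

$$|\theta|<a\sqrt{a^2-1}-\operatorname{arcosh}a.$$

The right side is continuous and strictly increasing in $a$. Fix $a_0\in(1,R)$, and let $w>1/2$ be the threshold weight for $a_0$. For large $n$, the threshold weight equals $\lceil nw\rceil/n$ at some $a$ near $a_0$.

As $a$ crosses this value, the probability that $\widehat f_n$ has a finite bar jumps by at least

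$$\Pr\{\operatorname{Bin}(n,w)=\lceil nw\rceil\}\ge cn^{-1/2}.$$

The function $f+n^{-1/2}Z$ is the same mixture with a normally distributed weight. Its probability of a finite bar is continuous in $a$, apart from the exponentially unlikely event that the weight leaves $(0,1)$. For one of these laws, the total-variation error of the bar count is therefore at least $cn^{-1/2}/3$.

## 8 Statistical interpretation and further directions

The scale of a noise bar depends on a singularity that the statistician does not know. The power-law form of Theorem 2.1 allows resampling to adjust each bar to its own scale. Draw $m$ observations with replacement from the sample, and let $L^\sharp$ be the length array of their KDE. Define

$$\widehat L_{k,j}=\big(L^\sharp_{k,j}\big)^{\log n/\log m}.$$

**Corollary 8.1.** *In the fixed model, suppose $m/n\to0$ and $\log m/\log n\to1$; for example, $m=\lfloor n/\log n\rfloor$. Then the Prokhorov distance, for the metric $d_\times\wedge1$, between the conditional law of $\widehat L$ and the law of $L_n$ tends to zero in probability.*

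*Proof.* Take the samples to be initial segments of one iid sequence. Every subsequence has a further subsequence along which, almost surely, the empirical law converges weakly to $P$ and $\sqrt{m/n}\,Z_n\to0$ in $C^2(K')$. Along it, Lemma A.1 shows that the resampled estimator $f^\sharp$ satisfies

$$\sqrt m(f^\sharp-f)=\sqrt m(f^\sharp-\widehat f_n)+\sqrt{m/n}\,Z_n\Rightarrow Z$$

conditionally on the data. Skorokhod's representation and Theorem 2.1(a) give $d_\times(L^\sharp,L^*(m^{-1/2}))\to0$. With $r_n=\log n/\log m$,

$$d_\times\big(\widehat L,L^*(n^{-1/2})\big)\le r_n\,d_\times\big(L^\sharp,L^*(m^{-1/2})\big)+|r_n-1|\max_{k,j}|\log\Lambda_{k,j}|\longrightarrow0.$$

Theorem 2.1(b) gives the same approximation for $L_n$. □

This is a pointwise consistency statement, and its convergence may be slow. The uniform result, Theorem 2.3, compares the estimator with a field centered at the true $f$. It does not by itself give a uniformly valid plug-in test.

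Several questions remain. The constant $A$ has not been optimized, so the shrinking-bandwidth statement is not claimed for bandwidths that minimize mean squared error. The proof shows that $E$ is finite but gives no formula for it in terms of singularity invariants. Lemma 3.2 uses the Gaussian kernel, and other analytic kernels would need a substitute for the independent linear tilt.

## Appendix A Probability estimates

### A.1 The limiting field

**Lemma A.1.** *The field $Z$ has a version that is real analytic near any given compact set. Suppose $Q_n\to P$ weakly and $m_n\to\infty$, and let $\widetilde f_n$ be the KDE of $m_n$ iid observations from $Q_n$. Then $\sqrt{m_n}(\widetilde f_n-\phi*Q_n)\Rightarrow Z$ in $C^2(K')$.*

*Proof.* Take a bounded open polydisc containing $K'$ and the given set. Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on it that are real at real points. Restriction $\mathcal H\to C^2(K')$ is continuous. The map $y\mapsto\phi(\cdot-y)$ into $\mathcal H$ is continuous and vanishes at infinity, so its range is relatively compact. In particular, $Z$ exists as a Gaussian element of $\mathcal H$.

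Finite-dimensional projections of the normalized sums converge by Lindeberg's theorem. By compactness of the range, the expected squared norm beyond the first $j$ basis vectors tends to zero as $j\to\infty$, uniformly in $n$. This proves weak convergence in $\mathcal H$. □

### A.2 A common polynomial approximation

**Proposition A.2.** *In the setting of Theorem 2.3 there are $A_0,A_1\ge1$, depending only on $d$, with the following property. Put $\varepsilon=n^{-1/2}$ and $D=\Theta^{A_1}$, and suppose $\sqrt n\ge\Theta^{A_0}$. There are a coupling of the sample with $(Z,\zeta,\xi)$ and a polynomial $p^W$ of degree at most $D$, determined by $W$, such that the following hold with probability at least $1-3/n$. Here $p=p^W+\varepsilon G\cdot(x-\mu)$, and $F$ is either $\widehat f_n$ or $f+\varepsilon Z$.*

1. *$F>0$ on $K'$, $\varepsilon|\xi|\le1$, and $\|\log F(\cdot+\varepsilon\xi)-p\|_{C^2(K)}\le D\varepsilon^2$.*
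2. *$\|\nabla^3p\|\le D$ on $K$, and $\nu\cdot\nabla p\le-3/4$ on $\partial K$.*
3. *$\nu(x)\cdot\nabla F(x+a)<0$ for $x\in\partial K$ and $|a|\le\varepsilon|\xi|$.*

*Proof.* Write $a\lesssim b$ if $a\le\Theta^Cb$ for some $C=C(d)$ that does not depend on $A_0$. Since $\Theta\ge2$, this absorbs dimensional constants. Put $u=\log f$, $k_y=\phi(\cdot-y)/f$ and $\mathcal Q=[-3R,3R]^d\supset K'$.

*Holomorphic bounds.* Write $f(z)=\phi(z)J(z)$, where $J(z)=\int e^{z\cdot y-|y|^2/2}\,dP(y)$. For $z=x+iv$ with $x\in[-4R,4R]^d$ and $|v|\le1/R$,

$$\cos(1)J(x)\le\operatorname{Re}J(z)\le|J(z)|\le J(x).$$

On this region, $u$ and $k_y$ are therefore holomorphic, with $|u|+|\nabla u|\le CR^2$ and $|k_y|\le2M$ for $y\in\operatorname{supp}P$. Cauchy's estimates give $\|u\|_{C^4(\mathcal Q)}\lesssim1$.

The region contains the Bernstein polyellipse of $\mathcal Q$ with parameter $\rho=1+(3\sqrt dR^2)^{-1}$. For a holomorphic $h$ on it, the coefficients in the tensor Chebyshev basis $(\mathcal T_\lambda)$ of $\mathcal Q$ satisfy $|a_\lambda(h)|\le2^d\rho^{-|\lambda|}\sup|h|$. Markov's polynomial inequality gives $\|\mathcal T_\lambda\|_{C^3(\mathcal Q)}\le C(1+|\lambda|)^6$.

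Let $\Pi$ truncate the expansion at total degree $D_0=\lceil C_1R^2\log n\rceil$. Since $R,M\le n$, a large enough $C_1=C_1(d)$ gives

$$\sum_{|\lambda|>D_0}\sup_h|a_\lambda(h)|\,\|\mathcal T_\lambda\|_{C^3(\mathcal Q)}\le n^{-2},\tag{A.1}$$

where $h$ ranges over $u$, its first partial derivatives, and the $k_y$ with $y\in\operatorname{supp}P$.

*Coupling.* I use the following consequence of Zaitsev (1987), stated as inequality (1.1) in Berthet and Mason (2006). Let $S$ be a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $B$. For each $s>0$, it can be coupled with a centered Gaussian vector $S'$ of the same covariance so that

$$\Pr(|S-S'|>s)\le CN^2\exp\{-cs/(N^2B)\},$$

with universal constants $C,c>0$.

Apply this to the coefficients of $\Pi(Z_n/f)=\varepsilon\sum_i\Pi(k_{X_{ni}}-1)$. Here $N\lesssim1$ and $B\lesssim\varepsilon$, and the Gaussian vector has the law of the coefficients of $\Pi(Z/f)$. Extend the coupling to the sample and to $(Z,\zeta)$ by conditional distributions, and add an independent $\xi$. Then $\|\Pi(Z_n/f-Z/f)\|_{C^3(\mathcal Q)}\lesssim\varepsilon$ with probability at least $1-1/n$.

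By (A.1),

$$\|(1-\Pi)(Z_n/f)\|_{C^3(\mathcal Q)}\le n^{-3/2},\qquad\mathbb E\|(1-\Pi)(Z/f)\|_{C^3(\mathcal Q)}\le n^{-2}.$$

Markov's inequality and Gaussian tail bounds now show that, with probability at least $1-3/n$,

$$|\xi|+\|Z/f\|_{C^3(\mathcal Q)}\lesssim1,\qquad\|Z_n/f-Z/f\|_{C^3(\mathcal Q)}\lesssim\varepsilon.$$

*Expansion.* Work on this event. If $A_0$ is large, then $\varepsilon|\xi|\le1$ and $|F/f-1|\le1/2$ on $\mathcal Q$. Taylor's formula, first for the logarithm and then for the translation, gives

$$\|\log F-u-\varepsilon Z/f\|_{C^3(\mathcal Q)}\lesssim\varepsilon^2,\qquad\|\log F(\cdot+\varepsilon\xi)-u-\varepsilon Y\|_{C^2(K)}\lesssim\varepsilon^2.$$

Put $p^W=\Pi(u+\varepsilon W)$. Since $\Pi$ fixes affine functions, $p=\Pi(u+\varepsilon Y)$. The truncation bounds give $\|p-u-\varepsilon Y\|_{C^3(\mathcal Q)}\lesssim\varepsilon^2$. This proves item 1 and the third-derivative bound, for a suitable $A_1$.

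Finally, $\nabla u(x)+x$ is an average of points of $B_R$, so $\nu\cdot\nabla u\le-R\le-1$ on $\partial K$. There, both $\nabla p$ and $\nabla\log F(\cdot+a)$, for $|a|\le\varepsilon|\xi|$, differ from $\nabla u$ by $\lesssim\varepsilon$. Increasing $A_0$ makes these differences at most $1/4$, which proves the remaining assertions. □
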